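\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tlO}{\tilde{\mathcal{O}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\up}{{\sf up}}
\newcommand{\low}{{\sf low}}
\newcommand{\Reg}{{\rm Regret}}
\newcommand{\KL}{{\rm KL}}

\title{\bf Self-Play in Markov Games with Regret Optimal in States and Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regret of a self-play algorithm in a zero-sum Markov game is the total amount that best-responding opponents could gain against the policies it deploys. For games with $S$ states, $A$ and $B$ actions, and horizon $H$, the best known regret after $T$ steps grows as $\sqrt{SABT}$, while the lower bound grows as $\sqrt{S(A+B)T}$. We close this gap. We give an algorithm, V-learning with Multi-Level Averaging (V-MLA), whose regret is $\tlO(\sqrt{H^5S(A+B)T})$ with high probability. The bound holds for every $T$, has no lower-order term, and allows adversarial initial states. Its dependence on $S$, $A$, $B$ and $T$ is optimal up to logarithmic factors, which answers a question of Bai and Jin (2020). The algorithm deploys independent Markov policies and uses $\tlO(A+B)$ operations per step. A factor $H^{3/2}$ remains between our bound and the lower bound.
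\end{abstract}

\section{Introduction}

This paper is about learning a two-player zero-sum Markov game by \emph{self-play}: one learner controls both players and must discover the rewards and transitions by playing. \citet{bai2020provable} proposed to charge the learner, in each episode, the duality gap of the policies it deploys. Low regret in this sense means that the learner is hard to exploit while it is still exploring. Their algorithm VI-ULCB has regret $\tlO(\sqrt{H^3S^2ABT})$, where $H$ is the horizon, $S$ is the number of states, $A$ and $B$ are the numbers of actions, and $T$ is the number of steps. They also gave the lower bound $\Omega(\sqrt{H^2S(A+B)T})$, and asked for the optimal dependence on $(S,A,B)$ in multi-step games.

The extra factors of $S$ and $H$ were soon removed from the leading term \citep{liu2021sharp}, but the product $AB$ has remained. V-learning \citep{bai2020near,jin2021v} replaces $AB$ by $A+B$ in the number of samples needed to \emph{output} a good policy. It gives no regret bound, since the policies it plays may be highly exploitable. To our knowledge, regret of order $\sqrt{(A+B)T}$ with simultaneous moves is known only for matrix games, by a recent result of \citet{zhang2026minimax}. The goal of this paper is to obtain it for all tabular Markov games.

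\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.5}
\caption{Self-play guarantees, up to logarithmic factors. Lower-order terms of Nash-VI are omitted. The polynomial-time version of Nash-VI executes a correlated policy and is charged for its marginals.}
\label{table:rate}
\begin{tabular}{|l|c|c|c|}\hline
\textbf{Algorithm} & \textbf{Regret} & \textbf{PAC} & \textbf{Runtime}\\ \hline
VI-ULCB \citep{bai2020provable} & $\sqrt{H^3S^2ABT}$ & $H^4S^2AB/\varepsilon^2$ & Needs Nash oracle\\ \hline
Nash-VI \citep{liu2021sharp} & $\sqrt{H^2SABT}$ & $H^3SAB/\varepsilon^2$ & Polynomial\\ \hline
V-learning \citep{jin2021v} & none known & $H^5S(A+B)/\varepsilon^2$ & Polynomial\\ \hline
\citet{zhang2026minimax}, for $S=H=1$ & $\sqrt{(A+B)T}$ & $(A+B)/\varepsilon^2$ & Polynomial\\ \hline
\textbf{V-MLA} (this paper) & $\sqrt{H^5S(A+B)T}$ & $H^5S(A+B)/\varepsilon^2$ & Polynomial\\ \hline
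Lower bound & $\sqrt{H^2S(A+B)T}$ & $H^3S(A+B)/\varepsilon^2$ & --\\ \hline
\end{tabular}
\end{table}

\paragraph{Our contribution}
We work in the model of \citet{bai2020provable}, with no simulator and no reachability assumption.
\begin{itemize}
\item We prove a regret bound of $\tlO(\sqrt{H^5S(A+B)T})$ (Theorem~\ref{thm:main}). This determines the optimal dependence on $(S,A,B,T)$. It improves on the best previous bound, that of Nash-VI, by a factor of order $\sqrt{\min\{A,B\}/H^3}$ when $\min\{A,B\}\gg H^3$. It is already nontrivial after $\tlO(H^4S(A+B))$ episodes, at which point most action pairs may never have been tried.
\item The algorithm consists of explicit vector updates and computes no equilibria. The players draw their actions independently from Markov policies, and these are the policies charged in the regret. The earlier polynomial-time $\sqrt T$ algorithms that we know of for general Markov games correlate the two players' actions.
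\item For a fixed initial state, a version of the algorithm has expected duality gap $\tlO(\sqrt{H^6S(A+B)/k})$ in every episode $k$ (Corollary~\ref{cor:last}).
\end{itemize}
Table~\ref{table:rate} compares these bounds with earlier ones. We do not obtain the optimal dependence on $H$; Section~\ref{sec:optimal} describes what is left.

\subsection{Related Work}

\paragraph{Regret in Markov games}
\citet{xie2020learning} replaced the general-sum Nash subroutine of VI-ULCB by a coarse correlated equilibrium, which can be computed efficiently. With this device, Nash-VI \citep{liu2021sharp} has regret $\tlO(\sqrt{H^2SABT}+H^3S^2AB)$. \citet{li2027nearly} list this as the best tabular bound and prove a nearly minimax bound for linear Markov games, which again scales with $AB$ in the tabular case. They also show that the equilibrium backups behind these algorithms cannot give monotone value bounds. Our value bounds are monotone, and we let the deployed policies violate them by a random, controlled amount. A separate line of work controls one player and compares its return with the value of the game \citep{brafman2002r,tian2021online}. Such guarantees do not bound the duality gap.

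\paragraph{Sample complexity linear in $A+B$}
V-learning \citep{bai2020near,jin2021v} runs an adversarial bandit algorithm at each state and finds an $\varepsilon$-equilibrium in $\tlO(H^5S(A+B)/\varepsilon^2)$ episodes. \citet{li2022minimax} obtain the minimax sample complexity with a generative model. We take from V-learning the use of per-state learners with upper and lower values. Changing the values by small fixed amounts at the ends of stages resembles delayed Q-learning \citep{strehl2006pac}, and allowing a factor $1+\cO(1/H)$ per step follows \citet{jin2018q}.

\paragraph{Last-iterate convergence}
When the players do not see each other's actions, the optimal last-iterate rate in matrix games is $t^{-1/4}$ \citep{fiegel2026harder}, and \citet{zhang2026fast} attains this rate in Markov games under a hitting-time assumption. With observed actions, \citet{hait2026near} obtain the rate $t^{-1/2}$ in matrix games, and \citet{zhang2026minimax} makes it optimal in the number of actions.

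The last paper is the closest to ours in technique, and our update at a single state is built on it. Following \citet{cai2025average}, it plays an average of auxiliary strategies. We borrow three of its devices: a ratio correction to the exponential weights, a step size that shrinks when importance ratios are large, and a logarithmic potential that pays for this shrinking. We also put a floor under the weights to control regret on intervals, in the spirit of \citet{herbster1998tracking}. The parts that are new here handle exploration across steps. They are the family of averages at different rates, the restart rule that keeps all of them hard to exploit, and the reweighting of whole trajectories.

\section{Preliminaries}\label{sec:prelim}

We consider a tabular episodic zero-sum Markov game with $H$ steps. Step $h$ has a state set $\mathcal S_h$ and action sets $\mathcal A_h$ and $\mathcal B_h$ for the max-player and the min-player, of sizes at most $S$, $A$ and $B$. Playing $(a,b)$ at $s\in\mathcal S_h$ gives reward $r_h(s,a,b)\in[0,1]$ and a next state drawn from $\P_h(\cdot|s,a,b)$. Both $r$ and $\P$ are unknown. We write $[\P_hV](s,a,b)=\E_{s'\sim\P_h(\cdot|s,a,b)}V(s')$.

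\paragraph{Policy and value function}
Markov policies $\mu$ and $\nu$ specify distributions $\mu_h(\cdot|s)$ on $\mathcal A_h$ and $\nu_h(\cdot|s)$ on $\mathcal B_h$, from which the two actions are drawn independently. The value $V_h^{\mu,\nu}(s)$ is the expected reward collected in steps $h,\dots,H$ starting from $s$.

\paragraph{Best response and regret}
Let $V_h^{\dagger,\nu}=\sup_\mu V_h^{\mu,\nu}$ and $V_h^{\mu,\dagger}=\inf_\nu V_h^{\mu,\nu}$. These vanish at step $H+1$ and satisfy
\begin{equation}\label{eq:bellman}
V_h^{\dagger,\nu}(s)=\max_a\sum_b\nu_h(b|s)\,[r_h+\P_hV_{h+1}^{\dagger,\nu}](s,a,b)
\end{equation}
and its mirror image. In episode $k$, an adversary who knows the past picks $s_1^k$. The algorithm then selects $(\mu^k,\nu^k)$, possibly at random, plays this pair, and observes the states, the rewards and both actions. There are $K$ episodes and $T=KH$ steps.

\begin{definition}[Regret; \citealp{bai2020provable}]
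$\displaystyle \Reg(K)=\sum_{k=1}^K\Big[V_1^{\dagger,\nu^k}(s_1^k)-V_1^{\mu^k,\dagger}(s_1^k)\Big]$.
\end{definition}

The best responses are to the pair actually selected, so randomizing the selection hides nothing from them.

For distributions with full support, $\chi^2(p\|x)=\sum_ap(a)^2/x(a)-1$. This is convex in $x$, and $0\le\KL(p\|x)\le\chi^2(p\|x)$. Throughout, $d=A+B$, and $\cO(\cdot)$ hides only absolute constants.

\section{Main Results}\label{sec:main}

Section~\ref{sec:alg} describes the algorithm and Section~\ref{sec:guarantee} states its guarantees.

\subsection{Algorithm description}\label{sec:alg}

Suppose that each state holds an upper and a lower value, and that two no-regret learners play there, the max-player on the upper values and the min-player on the lower values. Their current strategies $(p,q)$ lead towards states where the two values are far apart, but may be very exploitable. The strategies that certify the two values are hard to exploit, but need not explore. A moving average of $(p,q)$ lies between these extremes: the faster it moves, the better it explores and the more exploitable it is.

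The right speed depends on how uncertain the target state is, and one policy must serve many targets. We therefore keep averages at logarithmically many speeds, indexed by a \emph{level} $\lambda$. Playing level $\lambda$ adds $\tlO(H\lambda)$ to the duality gap, and we do so with probability proportional to $1/\lambda$. A state whose values are about $\lambda$ apart learns only in episodes of level $\lambda$. Its updates are weighted so that it learns, in expectation, as though $(p,q)$ had been played.

\paragraph{Parameters}
The inputs are $K$, a failure probability $\delta\in(0,1)$, and an integer $J\ge1$. Set
\[
\iota=\log\frac{4SdT}{\delta},\qquad \ell=3\iota,\qquad \epsilon=2^{-J}H,\qquad \bar\Gamma=64Hd,\qquad \eta=\frac{\epsilon}{2^{11}JH^3d}.
\]
The $J$ levels are $\cL=\{2\epsilon,4\epsilon,\dots,H\}$. Let $\pi$ be the distribution on $\cL$ with $\pi(\lambda)\propto1/\lambda$. Then
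\begin{equation}\label{eq:pi}
\epsilon/\lambda\le\pi(\lambda)\le2\epsilon/\lambda .
\end{equation}

\paragraph{Tables}
Each pair $(h,s)$ stores the following. We drop $(h,s)$ from the notation when it is fixed.
\begin{itemize}
\item Values $V^\up$ and $V^\low$, initially $H-h+1$ and $0$. Both are $0$ at step $H+1$. The \emph{width} is $D=V^\up-V^\low$, and the \emph{level of the state} is $\lambda_h(s)=\min\{\lambda\in\cL:\lambda\ge D\}$.
\item \emph{Anchor} strategies $x^\circ$ on $\mathcal A_h$ and $y^\circ$ on $\mathcal B_h$, initially uniform. They will certify $V^\low$ and $V^\up$.
\item Positive weights $u$ on $\mathcal A_h$ and $w$ on $\mathcal B_h$, with totals $U$ and $W$. The \emph{auxiliary} strategies are $p=u/U$ and $q=w/W$.
\item Averages $x^\lambda$ and $y^\lambda$ for each $\lambda\in\cL$.
\end{itemize}
The updates at $(h,s)$ are grouped into stages. To \emph{start a stage} is to set $u$ and $w$ to the uniform distributions, and to set $x^\lambda=x^\circ$ and $y^\lambda=y^\circ$ for all $\lambda$. The Markov policies of level $\lambda$ are given at every state by
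\begin{equation}\label{eq:policy}
\mu^\lambda=\Big(1-\frac\lambda H\Big)x^\lambda+\frac\lambda H\,p,\qquad
\nu^\lambda=\Big(1-\frac\lambda H\Big)y^\lambda+\frac\lambda H\,q .
\end{equation}

\paragraph{Weighting a trajectory}
At $(h,s)$, with $\lambda=\lambda_h(s)$, let
\[
\Gamma_h(s)=\sum_a\frac{p(a)}{\mu^\lambda(a)}+\sum_b\frac{q(b)}{\nu^\lambda(b)},\qquad
\theta_h(s)=\frac{1}{1+\Gamma_h(s)/\bar\Gamma}.
\]
Let $f(z)=\log z+1/z-1$, which is nonnegative. For a trajectory $(s_1,a_1,b_1,\dots,s_{H+1})$ define
\begin{equation}\label{eq:weights}
L_h^\lambda=\prod_{i<h}\frac{p_i(a_i|s_i)\,q_i(b_i|s_i)}{\mu_i^\lambda(a_i|s_i)\,\nu_i^\lambda(b_i|s_i)},\qquad
G_h=\sum_{\lambda\in\cL}\lambda f(L_h^\lambda),\qquad
M_h=\prod_{i\le h}\theta_i(s_i),
\end{equation}
where empty products equal $1$. We use the trajectory only before the step
\begin{equation}\label{eq:tau}
\tau=\min\{h\in[H+1]:D_h(s_h)\le\epsilon+G_h\}.
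\end{equation}
Thus we stop once the remaining width is small, either absolutely or compared with the accumulated discrepancy $G_h$ between the auxiliary policies and the level policies. Algorithm~\ref{alg:main} gives the main loop and Algorithm~\ref{alg:update} gives the update at one state.

\begin{algorithm}[t]
\caption{V-learning with Multi-Level Averaging (V-MLA)}\label{alg:main}
\begin{algorithmic}[1]
\STATE Initialize the tables and start a stage at every $(h,s)$.
\FOR{episode $k=1,\dots,K$}
\STATE Receive $s_1$ and draw $\lambda^k\sim\pi$ independently of the past.
\STATE Play the episode with $(\mu^k,\nu^k)=(\mu^{\lambda^k},\nu^{\lambda^k})$.
\STATE Compute \eqref{eq:weights} and \eqref{eq:tau}. All tables are read as they stood at the start of the episode.
\FOR{each $h<\tau$ with $\lambda_h(s_h)=\lambda^k$}
\STATE Run Algorithm~\ref{alg:update} at $(h,s_h)$ with step size $\alpha=\eta M_hL_h^{\lambda^k}/\pi(\lambda^k)$.
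\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Update at $(h,s)$ with step size $\alpha$ and sample $(a_h,b_h,r_h,s_{h+1})$}\label{alg:update}
\begin{algorithmic}[1]
\STATE With $\lambda=\lambda_h(s)$ and $m=D/(8H)$, set for all $a$ and $b$
\begin{align*}
\hat g^\up(a)&=H-V^\up+m-\frac{\mathbf 1\{a=a_h\}\,q(b_h)}{\mu^\lambda(a_h)\nu^\lambda(b_h)}\big(H-r_h-V_{h+1}^\up(s_{h+1})\big),\\
\hat g^\low(b)&=V^\low+m-\frac{\mathbf 1\{b=b_h\}\,p(a_h)}{\mu^\lambda(a_h)\nu^\lambda(b_h)}\big(r_h+V_{h+1}^\low(s_{h+1})\big).
\end{align*}
\STATE For every $\kappa\in\cL$, set $\gamma_\kappa=16J\alpha\kappa$, \ $x_+^\kappa=(1-\gamma_\kappa)x^\kappa+\gamma_\kappa p$, \ $y_+^\kappa=(1-\gamma_\kappa)y^\kappa+\gamma_\kappa q$.
\STATE Compute the new weights, with totals $U_+$ and $W_+$:
\begin{align*}
u_+(a)&=\max\Big\{e^{-2\ell},\ u(a)\big(1-\alpha\hat g^\up(a)\big)^{-1/2}\prod_{\kappa\in\cL}\big(x^\kappa(a)/x_+^\kappa(a)\big)^{1/(8J)}\Big\},\\
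w_+(b)&=\max\Big\{e^{-2\ell},\ w(b)\big(1-\alpha\hat g^\low(b)\big)^{-1/2}\prod_{\kappa\in\cL}\big(y^\kappa(b)/y_+^\kappa(b)\big)^{1/(8J)}\Big\}.
\end{align*}
\STATE Store $u_+,w_+,x_+^\kappa,y_+^\kappa$ in place of $u,w,x^\kappa,y^\kappa$. \label{line:store}
\STATE Let $\bar p,\bar q$ be the $\alpha$-weighted averages of the $p,q$ used in this stage's updates, including this one.
\STATE If $U_+\le e^{-\ell}$, set $V^\up\leftarrow V^\up-m$ and $y^\circ\leftarrow\bar q$. \label{line:up}
\STATE If $W_+\le e^{-\ell}$, set $V^\low\leftarrow V^\low+m$ and $x^\circ\leftarrow\bar p$.
\STATE If $U_+$ or $W_+$ lies outside $(e^{-\ell},e^{2\ell})$, start a new stage.
\end{algorithmic}
\end{algorithm}

\subsection{Guarantees for General Markov Games}\label{sec:guarantee}

\begin{theorem}[Regret bound for V-MLA]\label{thm:main}
Run Algorithm~\ref{alg:main} with $J=\max\{1,\lceil\frac12\log_2(K/(H^2Sd))\rceil\}$. For every zero-sum Markov game and every $K\ge1$, with probability at least $1-\delta$,
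\[
\Reg(K)\le\cO\Big(\iota^4\sqrt{H^5S(A+B)T}\Big),\qquad \iota=\log\big(4S(A+B)T/\delta\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\paragraph{Exploitability and exploration}
The proof has two halves. First, within a stage each weight stays between $e^{-2\ell}$ and $e^{2\ell}$. So no action can gain much against the auxiliary strategies over any interval of updates. This controls all the averages at once (Lemma~\ref{lem:ulcb}):
\[
V_1^{\dagger,\nu^\lambda}(s)-V_1^{\mu^\lambda,\dagger}(s)\le D_1(s)+\tlO(H\lambda)\qquad\text{for all }\lambda\in\cL .
\]
The level has mean $\tlO(\epsilon)$, so the last term costs $\tlO(H\epsilon)$ per episode on average.

Second, there is a potential of range $\tlO(SH^2)$ whose expected decrease in an episode is essentially $\eta(D_1(s_1)-2\epsilon)$ or more (Lemma~\ref{lem:global}). The ratio correction for level $\lambda$ lowers this potential in proportion to $\lambda\chi^2(p\|\mu^\lambda)+\lambda\chi^2(q\|\nu^\lambda)$. In a matrix game such a term absorbs the variance of the estimates. Here it also pays for the growth of $G_h$, and hence for all the exploration lost by playing averages in place of $(p,q)$. This comparison is made once per trajectory, so constant factors do not compound over the $H$ steps. Together the two halves give regret $\tlO(HK\epsilon+H^5Sd/\epsilon)$.

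\paragraph{Translation to PAC bound}
The anchors form a pair of Markov policies whose duality gap is at most the width. With another choice of $J$ this recovers the sample complexity of V-learning, without improving it.

\begin{corollary}[PAC bound]\label{cor:pac}
Suppose $s_1$ is fixed, and take $J=\max\{1,\lceil\frac12\log_2(K/(H^3Sd))\rceil\}$. With probability at least $1-\delta$, the final anchors satisfy
\[
V_1^{\dagger,y^\circ}(s_1)-V_1^{x^\circ,\dagger}(s_1)\le\cO\Big(\iota^4\sqrt{H^5S(A+B)/K}\Big).
\]
\end{corollary}

\paragraph{A guarantee for every episode}
Widths never increase, so we can also bound the gap episode by episode, without knowing $K$.

\begin{corollary}[Last-iterate bound]\label{cor:last}
Suppose $s_1$ is fixed. For $i=0,1,\dots$, run the algorithm of Theorem~\ref{thm:main} for $2^i$ episodes with failure probability $\delta/2^{i+1}$, keeping the values and anchors of the previous run. With probability at least $1-\delta$, for all $k\ge1$,
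\[
\E_{\lambda^k}\Big[V_1^{\dagger,\nu^k}(s_1)-V_1^{\mu^k,\dagger}(s_1)\Big]\le\cO\Big(\log^4(4SdHk/\delta)\sqrt{H^6S(A+B)/k}\Big),
\]
where the expectation is only over the level drawn in episode $k$.
\end{corollary}

The corollaries are proved in Appendices~\ref{app:pac} and~\ref{app:last}.

\paragraph{Runtime of Algorithm~\ref{alg:main}}
An episode touches only the $H$ states it visits, and $\bar p,\bar q$ can be kept as running sums. Each step therefore takes $\cO(J(A+B))$ operations on real numbers, and the tables have $\cO(HSJ(A+B))$ entries.

\section{Towards the Optimal Regret}\label{sec:optimal}

A game in which one player has no influence is an MDP. For large $T$ this gives the lower bound $\Omega(\sqrt{H^2S(A+B)T})$ \citep{bai2020provable}; see \citet{domingues2021episodic} for the regret and PAC lower bounds in MDPs. Theorem~\ref{thm:main} matches it in $S$, $A$, $B$ and $T$. Bai and Jin matched it only for games in which each player moves once, and for a weaker regret with fixed opponents. Neither restriction is needed.

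The dependence on $H$ is still open. Nash-VI can be run with independent policies if runtime is ignored, because a Nash equilibrium is a coarse correlated equilibrium. Taking the better of Nash-VI and V-MLA, the minimax regret for a fixed initial state and large $T$ is at most
\[
\tlO\Big(\sqrt{\min\{A,B,H^3\}}\cdot\sqrt{H^2S(A+B)T}\Big),
\]
where the first factor was previously $\sqrt{\min\{A,B\}}$. In particular, Nash-VI keeps the better leading term when $\min\{A,B\}\le H^3$.

The three extra powers of $H$ have separate sources. We bound one-step variances by $H^2$. A state may need order $H$ stages to halve its width. Finally, an opponent may collect $\tlO(\lambda)$ at each of the $H$ steps. V-learning has losses analogous to the first two, while the third is specific to regret.

\section{Conclusion}

We showed that a self-play algorithm can explore an unknown zero-sum Markov game with regret that scales with $\sqrt{S(A+B)T}$, using independent Markov policies and cheap updates. The method is to deploy averages of no-regret strategies at a random speed, and to pay for the resulting change of measure once per trajectory. Two questions follow. Is $\tlO(\sqrt{H^2S(A+B)T})$ attainable? Can the bound of Corollary~\ref{cor:last} hold for every deployed pair, without the expectation over the level?

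\appendix
\section{Proofs for Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Notation}
Let $\cF_k$ be generated by the first $k-1$ episodes and $s_1^k$, and let $D_h^k$ be the width at the start of episode $k$. Within an episode, $\cH_h=(s_1,a_1,b_1,\dots,s_h)$. At a fixed $(h,s)$, the current tables define the matrices
\[
Q^\up=[r_h+\P_hV^\up_{h+1}](s,\cdot,\cdot),\qquad Q^\low=[r_h+\P_hV^\low_{h+1}](s,\cdot,\cdot).
\]
Whether an update occurs at step $h$, and its step size, are determined by $(\cF_k,\lambda^k,\cH_h)$. If it occurs, the actions are drawn from $\mu^\lambda$ and $\nu^\lambda$ with $\lambda=\lambda_h(s_h)$. So, given $(\cF_k,\lambda^k,\cH_h)$, the estimates in Algorithm~\ref{alg:update} have means
\begin{equation}\label{eq:means}
g^\up(a)=(Q^\up q)(a)-V^\up+m,\qquad g^\low(b)=V^\low+m-(p^\top Q^\low)(b).
\end{equation}
All the lemmas below hold for every $J\ge1$.

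\begin{lemma}[Invariants]\label{lem:basic}
The following hold surely.
\begin{enumerate}
\item[(i)] $0\le V_h^\low<V_h^\up\le H-h+1$ for $h\le H$. Over time, $V^\up$ never increases and $V^\low$ never decreases.
\item[(ii)] Between episodes, $U,W\in(e^{-\ell},e^{2\ell})$, every weight is at least $e^{-2\ell}$, and every coordinate of $p,q,x^\circ,y^\circ,x^\kappa,y^\kappa$ is at least $e^{-4\ell}$.
\item[(iii)] In any update, with $\lambda=\lambda_h(s)$, we have $\epsilon<D\le\lambda<2D$ and
\[
0<\alpha\le\frac{7\eta\theta\lambda}{\epsilon}\le\frac1{32JH}.
\]
Consequently $\gamma_\kappa\le\kappa/(2H)$ for all $\kappa\in\cL$, and $\alpha\hat g^\up,\alpha\hat g^\low\le1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction over episodes. Part (i) holds because each value moves inwards by at most $D/8$.

For (iii), an update requires $h<\tau$, so $D>\epsilon+G_h\ge\epsilon$. The choice of $\lambda$ then gives $D\le\lambda<2D$. Also $\lambda f(L_h^\lambda)\le G_h<D\le\lambda$. Since $f$ increases on $[1,\infty)$ and $f(7)>1$, we get $L_h^\lambda<7$. Now $M_h\le\theta$, \eqref{eq:pi} and $\lambda\le H$ give the bounds on $\alpha$. By (i), both estimates are at most $H$.

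For (ii), the bounds on the totals and on the weights hold at the start of a stage and are enforced by Algorithm~\ref{alg:update}. They imply $p,q\ge e^{-4\ell}$. The other vectors are convex combinations of the initial anchors and of past auxiliary strategies.
\end{proof}

\begin{lemma}[Concentration]\label{lem:conc}
With probability at least $1-\delta/4$, for every $(h,s)$, every set $I$ of consecutive updates at $(h,s)$, and every action $a$,
\[
\sum_{t\in I}\alpha_tg_t^\up(a)\le\iota-\sum_{t\in I}\log\big(1-\alpha_t\hat g_t^\up(a)\big),
\]
and the same holds for $g^\low,\hat g^\low$ and every action $b$.
\end{lemma}

\begin{proof}
Fix $(h,s,a)$. Let $Z_k=(1-\alpha\hat g^\up(a))\exp(\alpha g^\up(a))$ if $(h,s)$ is updated in episode $k$, and $Z_k=1$ otherwise. Then $Z_k>0$, and $\E[Z_k|\cF_k]\le1$ by \eqref{eq:means} and $(1-z)e^z\le1$. By Ville's maximal inequality, for each $k_0$ the products $\prod_{k=k_0}^{k_1}Z_k$ stay below $e^\iota$ for all $k_1$, except with probability $e^{-\iota}$. There are at most $SdT$ choices of $h$, $s$, $k_0$ and an action of either player, and $SdTe^{-\iota}=\delta/4$.
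\end{proof}

\begin{lemma}[Exploitability of every level]\label{lem:ulcb}
On the event of Lemma~\ref{lem:conc}, the following hold before and after every episode, for all $s\in\mathcal S_1$ and $\lambda\in\cL$:
\[
V_1^{\dagger,y^\circ}(s)-V_1^{x^\circ,\dagger}(s)\le D_1(s),\qquad
V_1^{\dagger,\nu^\lambda}(s)-V_1^{\mu^\lambda,\dagger}(s)\le D_1(s)+322HJ\ell\lambda .
\]
\end{lemma}

\begin{proof}
We treat the policies of the min-player; the other half is symmetric. Fix $(h,s)$, an action $a$, and a stage. Number the updates of the stage $t=1,2,\dots$. A subscript $t$ marks the input of update $t$, and $u_{t+1},x_{t+1}^\kappa,y_{t+1}^\kappa$ are the vectors it stores in line~\ref{line:store}.

The floor can only increase a weight, and the ratio corrections telescope. So for $i\le n$,
\[
\log\frac{u_{n+1}(a)}{u_i(a)}\ge-\frac12\sum_{t=i}^n\log\big(1-\alpha_t\hat g_t^\up(a)\big)+\frac1{8J}\sum_{\kappa\in\cL}\log\frac{x_i^\kappa(a)}{x_{n+1}^\kappa(a)} .
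\]
The last term is at least $-\ell/2$ by Lemma~\ref{lem:basic}(ii). Lemma~\ref{lem:conc} then gives
\begin{equation}\label{eq:interval}
\sum_{t=i}^n\alpha_tg_t^\up(a)\le2\log\frac{u_{n+1}(a)}{u_i(a)}+\iota+\ell .
\end{equation}

\emph{Anchors.} We claim that at all times
\begin{equation}\label{eq:anchor}
(Q^\up y^\circ)(a)\le V^\up .
\end{equation}
This holds initially. It survives changes at step $h+1$, because the entries of $Q^\up$ never increase. Suppose the condition in line~\ref{line:up} is met at update $n$. Then $u_{n+1}(a)\le e^{-\ell}$, while $u_1(a)\ge1/A\ge e^{-\iota}$. With $i=1$, the right side of \eqref{eq:interval} is at most $3\iota-\ell=0$. Since $V^\up$ and $m$ are constant during a stage, \eqref{eq:means} gives
\[
\sum_{t\le n}\alpha_t(Q_t^\up q_t)(a)\le(V^\up-m)\sum_{t\le n}\alpha_t .
\]
The current $Q^\up$ is entrywise at most each $Q_t^\up$. Hence $(Q^\up\bar q)(a)\le V^\up-m$, which is \eqref{eq:anchor} for the new anchor and the new value.

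\emph{Averages.} Suppose the current stage has had $n$ updates and has not ended. If $n=0$, then $y^\lambda=y^\circ$. Otherwise $u_{n+1}(a)/u_i(a)\le e^{4\ell}$, so each suffix sum in \eqref{eq:interval} is at most $10\ell$. Let $\Pi_t=\prod_{j=t+1}^n(1-16J\alpha_j\lambda)$. Then
\[
y^\lambda=\Pi_0\,y^\circ+16J\lambda\sum_{t=1}^n\Pi_t\alpha_tq_t
\]
is a convex combination. By \eqref{eq:anchor} and $(Q^\up q_t)(a)-V^\up\le g_t^\up(a)$,
\[
(Q^\up y^\lambda)(a)-V^\up\le16J\lambda\sum_{t=1}^n\Pi_t\alpha_tg_t^\up(a)\le160J\ell\lambda .
\]
The last step uses $0\le\Pi_1\le\dots\le\Pi_n=1$: the weighted sum is a convex combination of the suffix sums, with coefficients $\Pi_1,\Pi_2-\Pi_1,\dots,\Pi_n-\Pi_{n-1}$. Since $(Q^\up q)(a)-V^\up\le H$, the definition \eqref{eq:policy} gives
\[
(Q^\up\nu^\lambda)(a)\le V^\up+161J\ell\lambda .
\]

These bounds hold for all $(h,s,a)$. Backward induction with \eqref{eq:bellman} gives $V_h^{\dagger,y^\circ}\le V_h^\up$ and $V_h^{\dagger,\nu^\lambda}\le V_h^\up+161(H-h+1)J\ell\lambda$. Combining these with the symmetric bounds proves the lemma.
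\end{proof}

It remains to bound the sum of the widths. This part does not use the event of Lemma~\ref{lem:conc}. We start with the effect of one averaging step.

\begin{lemma}[One averaging step]\label{lem:avg}
Let $p,x$ be distributions with full support, and let $0\le2\gamma\le\beta\le1$. Put $x_+=(1-\gamma)x+\gamma p$ and $\mu=(1-\beta)x+\beta p$. Then
\[
\sum_ap(a)\frac{x(a)}{x_+(a)}\le1-\gamma\chi^2(p\|\mu),\qquad
\log\frac{x(a)}{x_+(a)}\le\gamma\Big(4-\frac{p(a)}{\mu(a)}\Big)\quad\text{for all }a.
\]
\end{lemma}

\begin{proof}
Coordinatewise,
\[
\frac x{x_+}-1=\frac\gamma{1-\gamma}\Big(1-\frac p{x_+}\Big).
\]
The average of the right side under $p$ is $-\frac\gamma{1-\gamma}\chi^2(p\|x_+)$. Since $\mu$ lies on the segment from $x_+$ to $p$, convexity gives $\chi^2(p\|\mu)\le\chi^2(p\|x_+)$. This proves the first claim.

For the second, $\mu\ge\min\{x_+,p\}$, so $p/\mu\le1+p/x_+$. Hence $\log(x/x_+)\le x/x_+-1\le\frac\gamma{1-\gamma}(2-p/\mu)$. The claim follows from $\gamma\le\frac\gamma{1-\gamma}\le2\gamma$.
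\end{proof}

At $(h,s)$, with $\lambda=\lambda_h(s)$, define
\begin{gather*}
\chi^\kappa=\chi^2(p\|\mu^\kappa)+\chi^2(q\|\nu^\kappa),\qquad C_h(s)=\sum_{\kappa\in\cL}\kappa\chi^\kappa,\\
\Psi=\frac1{8J\bar\Gamma}\Big(\sum_a\log\frac1{x^\lambda(a)}+\sum_b\log\frac1{y^\lambda(b)}\Big),\\
\phi_h(s)=2\log U+2\log W+\Psi+72H\ell\log D .
\end{gather*}
Lemma~\ref{lem:basic}(ii) gives $0\le\Psi\le\ell$. Let $\rho=1-1/(2H)$, so that $1\le\rho^{-h}\le2$ for $0\le h\le H$.

\begin{lemma}[Drift at one state]\label{lem:local}
Suppose $(\cF_k,\lambda^k,\cH_h)$ triggers an update at $(h,s)$ with step size $\alpha$. Then the conditional expectation of the change in $\phi_h(s)$ is at most $\alpha F_h(s)+2de^{-\ell}$, where
\[
F_h(s)=\sum_{a,b}p(a)q(b)[\P_hD_{h+1}](s,a,b)-\frac{\rho D_h(s)}{\theta_h(s)}-2C_h(s).
\]
\end{lemma}

\begin{proof}
\emph{Ending a stage does not increase $\phi$.} Compare $\phi$ just after line~\ref{line:store} with $\phi$ at the start of the new stage, where $U=W=1$.

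If $\min\{U_+,W_+\}\le e^{-\ell}$, then $\log D$ drops by at least $1/(8H)$, which lowers $\phi$ by at least $9\ell$. Since $U_+,W_+\ge e^{-2\ell}$, resetting the weights adds at most $8\ell$. The change in $\Psi$ adds at most $\ell$, even if the level of the state changes.

Otherwise, one total is at least $e^{2\ell}$ and the other exceeds $e^{-\ell}$. Resetting the weights then subtracts at least $2\ell$, and $\Psi$ adds at most $\ell$. So it suffices to bound the change up to line~\ref{line:store}.

\emph{The weights.} Let $Y_a=\alpha\hat g^\up(a)\le1/2$, so that $(1-Y_a)^{-1}\le1+Y_a+2Y_a^2$. Apply the weighted AM--GM inequality with weight $1/2$ on $(1-Y_a)^{-1}$, weight $1/(8J)$ on each of the $J$ ratios, and weight $3/8$ on the number $1$. This gives
\[
u_+(a)\le e^{-2\ell}+u(a)\Big[1+\frac{Y_a}2+Y_a^2+\frac1{8J}\sum_\kappa\Big(\frac{x^\kappa(a)}{x_+^\kappa(a)}-1\Big)\Big].
\]
Sum over $a$ and divide by $U>e^{-\ell}$. Use $\log z\le z-1$, and Lemma~\ref{lem:avg} with $\gamma=\gamma_\kappa$ and $\beta=\kappa/H$, to get
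\begin{equation}\label{eq:logU}
2\log\frac{U_+}U\le\sum_ap(a)(Y_a+2Y_a^2)-4\alpha\sum_\kappa\kappa\,\chi^2(p\|\mu^\kappa)+2Ae^{-\ell}.
\end{equation}
Let $I_a$ be the importance ratio in $\hat g^\up(a)$. Then $\hat g^\up(a)=c_1-I_ac_2$ with $c_1,c_2\in[0,H]$, so $\hat g^\up(a)^2\le H^2(1+I_a^2)$. Also
\[
\E I_a^2=\sum_b\frac{q(b)^2}{\mu^\lambda(a)\nu^\lambda(b)}=\frac{1+\chi^2(q\|\nu^\lambda)}{\mu^\lambda(a)}\ge1 .
\]
Hence $\E Y_a^2\le2\alpha^2H^2(1+\chi^\lambda)/\mu^\lambda(a)$. The same steps apply to $w$. Take expectations in \eqref{eq:logU}, add the corresponding bound for $W$, and use \eqref{eq:means}:
\begin{equation}\label{eq:logUW}
\E\Big[2\log\frac{U_+W_+}{UW}\Big]\le\alpha\Big[p^\top(Q^\up-Q^\low)q-D+\frac D{4H}+4\alpha H^2\Gamma(1+\chi^\lambda)-4C\Big]+2de^{-\ell}.
\end{equation}
By Lemma~\ref{lem:basic}(iii) and $28\eta H^2/\epsilon\le1/\bar\Gamma$, we have $4\alpha H^2\Gamma\le\lambda\theta\Gamma/\bar\Gamma$. Since $\theta\Gamma/\bar\Gamma\le\min\{1,\Gamma/\bar\Gamma\}$,
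\begin{equation}\label{eq:variance}
4\alpha H^2\Gamma(1+\chi^\lambda)\le\lambda\Gamma/\bar\Gamma+\lambda\chi^\lambda\le\lambda\Gamma/\bar\Gamma+C .
\end{equation}

\emph{The term $\Psi$.} By the second part of Lemma~\ref{lem:avg} and $\lambda<2D$, the change in $\Psi$ is at most
\begin{equation}\label{eq:barrier}
\frac{\gamma_\lambda(4d-\Gamma)}{8J\bar\Gamma}=\alpha\Big[\frac\lambda{8H}-\frac{2\lambda\Gamma}{\bar\Gamma}\Big]\le\alpha\Big[\frac D{4H}-\frac{2\lambda\Gamma}{\bar\Gamma}\Big].
\end{equation}

Combining \eqref{eq:logUW}--\eqref{eq:barrier} with $\lambda\ge D$, the expected change in $\phi$ is at most
\[
\alpha\Big[p^\top(Q^\up-Q^\low)q-D\Big(1+\frac\Gamma{\bar\Gamma}\Big)+\frac D{2H}-3C\Big]+2de^{-\ell}.
\]
Finally, $Q^\up-Q^\low=[\P_hD_{h+1}](s,\cdot,\cdot)$ and $1+\Gamma/\bar\Gamma=1/\theta\ge1$, so the bracket is at most $F_h(s)$.
\end{proof}

Let $\Phi^k=\sum_{h\le H}\rho^{-h}\sum_s\phi_h(s)$, evaluated after $k-1$ episodes.

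\begin{lemma}[Drift over one episode]\label{lem:global}
For every $k\le K$,
\[
\E[\Phi^{k+1}-\Phi^k\mid\cF_k]\le-\eta\big(D_1^k(s_1^k)-2\epsilon\big)+1/K .
\]
\end{lemma}

\begin{proof}
Condition on $\cF_k$, which fixes the tables and $s_1$. Write $\E_\lambda$ for expectation over a trajectory of $(\mu^\lambda,\nu^\lambda)$, and $\E_{p,q}$ for expectation over a trajectory of the auxiliary policies. The event $\{h<\tau\}$ and the number $M_h$ are functions of $\cH_h$ that do not depend on the level drawn. Moreover, $L_h^\lambda$ is the likelihood ratio of $\cH_h$ under $(p,q)$ relative to $(\mu^\lambda,\nu^\lambda)$.

The additive terms in Lemma~\ref{lem:local} contribute at most $4Hde^{-\ell}\le1/K$. The other terms contribute at most
\begin{multline*}
\sum_{\lambda\in\cL}\pi(\lambda)\,\E_\lambda\sum_{h<\tau}\mathbf 1\{\lambda_h(s_h)=\lambda\}\,\rho^{-h}\,\frac{\eta M_hL_h^\lambda}{\pi(\lambda)}\,F_h(s_h)
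=\eta\,\E_{p,q}\sum_{h<\tau}\rho^{-h}M_hF_h(s_h).
\end{multline*}
Under $\E_{p,q}$, the first term of $F_h(s_h)$ is the mean of $D_{h+1}(s_{h+1})$ given $\cH_h$. Also $\rho^{-h}M_h\cdot\rho/\theta_h(s_h)=\rho^{-(h-1)}M_{h-1}$. So the widths telescope:
\begin{align}
\E_{p,q}\sum_{h<\tau}\rho^{-h}M_hF_h(s_h)
&=\E_{p,q}\Big[\rho^{-(\tau-1)}M_{\tau-1}D_\tau(s_\tau)-2\sum_{h<\tau}\rho^{-h}M_hC_h(s_h)\Big]-D_1(s_1)\notag\\
&\le2\epsilon-D_1(s_1)+2\,\E_{p,q}\Big[M_{\tau-1}G_\tau-\sum_{h<\tau}M_hC_h(s_h)\Big].\label{eq:telescope}
\end{align}
The inequality uses \eqref{eq:tau}, $M_{\tau-1}\le1$, and $1\le\rho^{-h}\le2$.

We show that the last expectation is at most zero. All the strategies have full support, so $1/L_h^\kappa$ is a martingale under $\E_{p,q}$. Therefore, with all strategies taken at $(h,s_h)$,
\[
\E_{p,q}[G_{h+1}-G_h\mid\cH_h]=\sum_\kappa\kappa\big[\KL(p\|\mu^\kappa)+\KL(q\|\nu^\kappa)\big]\le C_h(s_h).
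\]
Since $G_1=0$, $G_h\ge0$ and $M_h\le M_{h-1}$,
\[
M_{\tau-1}G_\tau=\sum_{h<\tau}(M_hG_{h+1}-M_{h-1}G_h)\le\sum_{h<\tau}M_h(G_{h+1}-G_h).
\]
Taking expectations gives $\E_{p,q}[M_{\tau-1}G_\tau]\le\E_{p,q}\sum_{h<\tau}M_hC_h(s_h)$. With \eqref{eq:telescope}, this proves the lemma.
\end{proof}

To pass from expectation to high probability we use a discrete form of Khas'minskii's lemma.

\begin{lemma}[Tail bound]\label{lem:tail}
Let $X_1,\dots,X_K\ge0$ be adapted to a filtration $(\mathcal G_k)$. Suppose $\E[\sum_{j\ge k}X_j\mid\mathcal G_k]\le R$ almost surely for all $k$, where $R>0$ is a constant. Then $\sum_kX_k\le2R\iota$ with probability at least $1-\delta/4$.
\end{lemma}

\begin{proof}
Let $Z=\sum_kX_k$. We have $Z^n\le n!\sum_{k_1\le\dots\le k_n}X_{k_1}\cdots X_{k_n}$. Condition on $\mathcal G_{k_{n-1}}$ to bound the sum over $k_n$, and repeat. This gives $\E Z^n\le n!R^n$, so $\E e^{Z/(2R)}\le2$. The claim follows from Markov's inequality and $\iota\ge\log(8/\delta)$.
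\end{proof}

\begin{lemma}[Total width]\label{lem:width}
With probability at least $1-\delta/4$,
\[
\sum_{k=1}^KD_1^k(s_1^k)\le\cO\big(\iota K\epsilon+J^2\iota^2H^5Sd/\epsilon\big).
\]
\end{lemma}

\begin{proof}
Between episodes, $2\log U+2\log W+\Psi$ lies in $[-4\ell,9\ell]$. A width changes only while it exceeds $\epsilon$, and then keeps at least $3/4$ of its value. So $\log D$ varies by at most $\log(2H/\epsilon)\le2J$ over the whole run. It follows that, surely,
\[
\Phi^k-\Phi^{K+1}\le2SH(13\ell+144HJ\ell)\le314SH^2J\ell .
\]
Summing Lemma~\ref{lem:global} over episodes $k,\dots,K$ gives
\[
\E\Big[\sum_{j\ge k}D_1^j(s_1^j)\Bigm|\cF_k\Big]\le2K\epsilon+\frac{315SH^2J\ell}{\eta}.
\]
Now apply Lemma~\ref{lem:tail} and substitute the values of $\eta$ and $\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $K<H^2Sd$, then $\Reg(K)\le HK\le\sqrt{H^4SdK}$ and the bound is trivial. Otherwise, the choice of $J$ gives
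\[
\tfrac12\sqrt{H^4Sd/K}\le\epsilon\le\sqrt{H^4Sd/K},\qquad J\le\iota .
\]
The levels $\lambda^k$ are independent, at most $H$, and have mean at most $2J\epsilon$ by \eqref{eq:pi}. By Lemma~\ref{lem:tail}, $\sum_k\lambda^k\le2\iota(H+2JK\epsilon)$ with probability at least $1-\delta/4$. This event and those of Lemmas~\ref{lem:conc} and~\ref{lem:width} all hold with probability at least $1-\delta$. When they do, Lemma~\ref{lem:ulcb} gives
\begin{align*}
\Reg(K)&\le\sum_{k=1}^KD_1^k(s_1^k)+322HJ\ell\sum_{k=1}^K\lambda^k\\
&\le\cO\Big(J^2\iota^2\Big(\frac{H^5Sd}{\epsilon}+HK\epsilon+H^2\Big)\Big)
\le\cO\Big(\iota^4\sqrt{H^6SdK}\Big).
\end{align*}
Since $T=KH$ and $d=A+B$, this is the stated bound.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:pac}}\label{app:pac}

If $K<H^3Sd$, the trivial bound $H$ suffices. Otherwise $\epsilon$ is within a factor $2$ of $\sqrt{H^5Sd/K}$, and $J\le\iota$. The width at $s_1$ never increases, so its final value is at most its average over the $K$ episodes. By Lemma~\ref{lem:width}, this average is
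\[
\cO\Big(\iota\epsilon+\frac{\iota^4H^5Sd}{K\epsilon}\Big)=\cO\Big(\iota^4\sqrt{H^5Sd/K}\Big).
\]
By Lemma~\ref{lem:ulcb}, the final width bounds the duality gap of the anchors. \qed

\subsection{Proof of Corollary~\ref{cor:last}}\label{app:last}

The lemmas use three facts about the initial values and anchors: the bounds in Lemma~\ref{lem:basic}(i), the lower bound $e^{-4\ell}$ on the anchors, and \eqref{eq:anchor} with its mirror image. The first two pass from one run to the next surely, because $\ell$ increases. The third passes on the event of Lemma~\ref{lem:conc}. By a union bound, with probability at least $1-\delta$ the conclusions of Lemmas~\ref{lem:ulcb} and~\ref{lem:width} hold in all runs.

Episode $k$ belongs to the run $i$ with $2^i\le k<2^{i+1}$. If $k<4H^2Sd$, the trivial bound $H$ suffices. Otherwise run $i-1$ has more than $k/4\ge H^2Sd$ episodes. So in runs $i-1$ and $i$ we have $\epsilon=\Theta(\sqrt{H^4Sd/k})$ and $J\le\iota\le2\log(4SdHk/\delta)$. The width $D_1^k(s_1)$ is at most the average width in run $i-1$, which is $\cO(\iota^4\sqrt{H^6Sd/k})$ by Lemma~\ref{lem:width}. By Lemma~\ref{lem:ulcb} and $\E\lambda^k\le2J\epsilon$, the expected gap exceeds this width by at most $644HJ^2\ell\epsilon=\cO(\iota^3\sqrt{H^6Sd/k})$. \qed

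\end{document}
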